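# The Limits of Aggregation: When Advertising Metrics Can Hide a Sensitive Attribute

Claude

*Autonomous unpublished manuscript*

## Abstract

Hogan, Chator, Kaptchuk, Varia and Devadas showed that useful advertising leaks *some* attribute of its audience. They proposed that metrics be told which attributes are sensitive and protect those. We determine how far this can go when reports are computed from per-campaign aggregates, as in their model.

Suppose that T campaigns are each evaluated to accuracy α on the same n independent users, where T and α²n exceed an absolute constant. The reporting function may see exact counts broken down by the sensitive attribute and process them in any way. We prove that its best possible leakage about the attribute's prevalence, in the worst case over user behavior, is Θ(min{1, T/(α²n)}). Moreover, O(α²n) reliable reports let an advertiser who knows that behavior estimate the prevalence to any fixed precision.

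Secret, persistent random tickets attached to users remove this limit. For a fixed catalog of audiences, and populations with bounded skew and leverage, they let non-communicating ad networks hide the prevalences of many overlapping attributes. The leakage is exponentially small however many campaigns are run, and the reports describe each audience reweighted to public quotas.

## 1 Introduction

Proposals for private advertising measurement largely follow one design. Conversions are detached from the people who made them, added up for each ad, and released with noise. Hogan et al. [1] observed that this design protects individuals and leaves groups exposed. An advertiser who cannot learn whether one customer has a health condition may still learn how common it is on a mailing list.

Their impossibility theorem concerns an unspecified attribute, so it leaves room for hope. An ecosystem might reveal which of two slogans works better while hiding the few attributes that people care about. They therefore call for *targeting-aware* metrics that enforce attribute privacy [2]. They also stress that market research is iterative, so any protection has to last across many campaigns.

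**Can aggregate metrics keep a chosen secret?** The most direct way to carry out their proposal is to give the reporting function separate counts for users with and without the attribute. It can then reweight the two groups to a public ratio, so that no estimated conversion rate depends on the true prevalence in expectation. It can also add noise to disguise each estimate's variance.

We show that this fails, and that every other way of processing the same counts fails too. The same people take part in every campaign, so the sampling errors of different campaigns are correlated. The size of these shared errors depends on the number of people in each group. An advertiser who knows how responses are correlated can measure them. The reporting function cannot compensate, because aggregation has discarded the correlations.

### 1.1 Our Contributions

- **The exact capacity of aggregate metrics.** For T and α²n above an absolute constant, the optimal worst-case leakage is Θ(min{1, T/(α²n)}), with no logarithmic gap (Theorem 1). The lower bound allows state and arbitrarily correlated noise, and does not assume differential privacy. For comparison, Gaussian noise provides (ε,δ)-differential privacy for about ε²α²n²/log(1/δ) such campaigns. For fixed ε and δ, group privacy runs out sooner by a factor of order n.

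- **One attack against every reporting function.** For a suitable family of behaviors known to the advertiser, a linear-time estimator recovers the prevalence to any fixed precision from O(max{1, α²n}) reliable one-bit reports (Theorem 2). For tests near the limit of statistical power, where α = O(1/√n), the number of campaigns does not grow with the audience.

- **An architecture that composes.** We select a panel of users *before* aggregation, by a lottery on persistent tickets. Under explicit regularity conditions, the panels of many non-communicating networks jointly hide the prevalences of m overlapping attributes (Theorem 3). Further campaigns cost no further privacy.

## 2 Background on Aggregate Metrics

### 2.1 The Reporting Pipeline

In the model of [1], a targeting function chooses an ad and an engagement function determines the user's response. An attribution function credits each conversion to an ad. The metrics functionality sums these credits for each ad and passes the totals to a reporting function f_r. Engagement is a black box that represents human behavior, and f_r is where the privacy mechanism for metrics resides.

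We keep this structure and give f_r additional information.

### 2.2 Related Work

**Attribute privacy.** Zhang, Ohrimenko and Cummings [2] defined attribute privacy within the Pufferfish framework [3]. Their mechanisms, and those of Chen and Ohrimenko [4], calibrate noise to a specified model of the data. Bai et al. [5] construct Pufferfish mechanisms that collapse under repetition, and give conditions for linear composition. We instead bound the leakage of *every* useful mechanism in an architecture. Li [6] studies inference from ad interactions that expose identities, and treats attacks on repeated aggregates as a separate threat model.

**Fingerprinting.** Correlating an output with the score of a smooth prior is the idea behind fingerprinting and tracing attacks [7, 8, 9]. The closest bound we know is due to Bun et al. [10]. They show that replicable or perfectly generalizing algorithms need nearly T samples to find the signs of T marginals. Those notions require the output to be nearly independent of the sample. Attribute privacy does not: a fixed stratified sample can be published in full. Our proof must therefore use aggregation, and must rule out reporting functions that expose sampling error but disguise its size.

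**Sampling.** Resampling to a fixed ratio is a known defense for one attribute [11]. Permanent random numbers are a standard way to coordinate surveys [12]. The reweighted population that we estimate is the I-projection of Csiszár [13], and Flanigan et al. [14] correct selection bias with quota-constrained panels. Our lottery uses the equivariance of regression quantiles [15], and a Poisson objective of the kind found in extremal quantile regression [16]. Our addition is to derive joint privacy for overlapping attributes and audiences from this equivariance.

## 3 Defining Privacy for Repeated Campaigns

Each user has a sensitive bit s. The user also has an outcome y_t ∈ {0,1} in each campaign t ≤ T, such as converting, or preferring variant A to variant B.

**Definition 3.1 (Behavior).** A *behavior* is a pair P = (P₀, P₁) of distributions on {0,1}^T. An audience with behavior P and *prevalence* p consists of n independent users with s ∼ Bernoulli(p) and y ∼ P_s. We write p₁ = p and p₀ = 1 − p.

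**Definition 3.2 (Leakage).** The *leakage* of a mechanism is the supremum, over behaviors P and p, p′ ∈ [1/4, 3/4], of the total variation distance between its outputs under (P, p) and (P, p′).

Small leakage is a weaker demand than the dataset attribute privacy used in [1]. Suppose that a mechanism is (ε,δ)-attribute private for the number of users with s = 1, under every behavior. Its output at any prevalence is a mixture of its outputs at fixed counts. The outputs at p and p′ are therefore (ε,δ)-indistinguishable, and the leakage is at most ε + δ.

As always in Pufferfish privacy, the advertiser may know the behavior. One mechanism must work for all behaviors.

## 4 Modeling Targeting-Aware Metrics

> **Aggregate reporting with a function f_r**
>
> 1. For g ∈ {0,1}, let n_g be the number of users with s = g.
> 2. For each campaign t, let S_t^g be the number of those users with y_t = 1.
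> 3. Give n₀, n₁ and all pairs S_t = (S_t⁰, S_t¹) to the randomized function f_r.
> 4. Return its *verdicts* a ∈ {−1, +1}^T to the advertiser.

The function f_r is unrestricted and sees all campaigns before it answers any. It can simulate thresholds, privacy budgets, correlated noise and fresh subsampling for each campaign. It can also represent several networks that pool their aggregates. Richer reports leak at least as much as verdicts computed from them.

The one restriction is that f_r cannot connect a user's outcomes across campaigns. In particular, the model excludes persistent per-user labels and persistent holdout groups. We return to these in Section 6.

## 5 The Tension Between Aggregation and Attribute Privacy

### 5.1 Defining Utility

We require a correct verdict only when the two groups agree, so that the answer does not depend on the prevalence.

**Definition 5.1 (Usefulness).** Campaign t is *high* if the mean of y_t is at least 1/2 + α under both P₀ and P₁. It is *low* if both means are at most 1/2 − α. A verdict is *wrong* if it is −1 on a high campaign or +1 on a low one.

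A reporting function is *(α,β)-useful* if, for every behavior and every p ∈ [1/4, 3/4], each verdict is wrong with probability at most β.

### 5.2 Formal Statement

Throughout, c and C denote positive absolute constants that may change from line to line. We have not optimized them.

**Theorem 1.** *Let n, T ≥ C and 0 < α ≤ 1/20.*

*(a) Every (α, 1/3)-useful aggregate reporting function has leakage at least c·min{1, T/(α²n)}.*

*(b) If α²n ≥ C, some (α, 1/3)-useful aggregate reporting function has leakage at most CT/(α²n).*

**Theorem 2.** *Let 0 < η < 1/4, 0 < α ≤ 1/20, n ≥ Cη⁻⁸ and T ≥ Cη⁻⁸·max{α²n, η⁻⁸}. There is a distribution over behaviors, and an estimator p̂ computed in O(T) arithmetic operations from the verdicts and the behavior's parameters, with the following property. For every (α,β)-useful aggregate reporting function and every p ∈ [1/4, 3/4],*

$$\Pr[\,|\hat p-p|>\eta\,]\le 4\beta+\eta .$$

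Theorem 2 also constrains large privacy parameters. Consider the event p̂ < 1/2 at p = 1/4 and at p = 3/4. It shows that (ε,δ)-attribute privacy requires (1 + e^ε)(4β + η) ≥ 1 − δ.

Both lower bounds use the following random behavior. It depends on a smooth density π, fixed in Appendix A, on pairs of rates within 5α of 1/2.

**Definition 5.2 (Probe).** A *probe* of length L with *pilot bit* o ∈ {0,1} is a behavior on L campaigns, generated as follows.

1. For each t, independently draw rates μ_t = (μ_t⁰, μ_t¹) ∼ π and uniform signs v_t⁰, v_t¹. These are the probe's parameters.
2. Put ζ = 2o/√n. Independently of s, each user has a trait z. It equals 0 with probability 3/4, and ±1 with probability (1 ± ζ)/8.
3. A user with z ≠ 0 has y_t = 1 exactly when z = v_t^s. A user with z = 0 has independent outcomes y_t ∼ Bernoulli(μ_t^s).

From the verdicts, the advertiser computes for each group g

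$$\varphi_g=1-\operatorname{Re}\prod_{t=1}^L\Big(1+\frac{i\,v_t^g a_t}{\sqrt L}\Big).$$

This statistic satisfies |φ_g| ≤ 1 + √e < 3. It serves as a bounded substitute for the squared correlation between v^g and a.

A *response rule* is any randomized map from the aggregates of a probe to verdicts a and a weight χ ∈ [−1,1]. The weight will let us combine many probes.

**Lemma 5.3.** *Let α ≤ 1/20, λ = L/(α²n) ≤ 1 and ρ = √λ + 1/√L. There is an absolute constant c₀ > 0 such that the following hold for every p ∈ [1/4, 3/4] and every response rule.*

1. *For each g,* $\big|\mathbb E[\chi\varphi_g\mid o=1]-(1+p_g)\,\mathbb E[\chi\varphi_g\mid o=0]\big|\le C\lambda\rho$.
2. $\big|\mathbb E[\chi\mid o=1]-\mathbb E[\chi\mid o=0]\big|\le C\lambda$.
3. *Suppose that χ ≥ 0 and that, given o = 0 and the parameters, each verdict is wrong with probability at most β. Then*

$$\mathbb E[\chi(p_0\varphi_0+p_1\varphi_1)\mid o=0]\ \ge\ c_0\lambda\,\big(5\,\mathbb E[\chi\mid o=0]-12\beta\big)-C\lambda\rho .$$

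**Proof Sketch.** Let W_g be the sum of the traits in group g. It shifts the count S_t^g by v_t^g W_g/2. The reporting function does not know the signs, so these shifts are lost among the ordinary differences between campaigns. It must still respond to them, because usefulness forces it to respond to changes in the counts. The mean of φ_g is then roughly W_g² times a gain.

The reporting function controls this gain and may tune it to the prevalence. The pilot defeats such tuning. It adds a known bias to the trait, which multiplies E[W_g²] by about 1 + p_g. Since the reporting function cannot detect the pilot, it applies the same gain with or without it. The ratio of the two responses reveals p_g.

We prove Lemma 5.3 in Appendix A, Theorem 1 in Appendix B and Theorem 2 in Appendix C.

## 6 Redesigning Metrics for Composition

### 6.1 Selecting Before Aggregating

For one attribute and one network there is a simple remedy. Choose a fixed number of users from each group, once, and compute every report on them. Choosing afresh for each campaign would be an aggregate mechanism, to which Theorem 1 applies.

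Two difficulties remain. With m overlapping attributes there may be 2^m groups, most of them empty in the audience. Also, different networks serve overlapping sets of users, and the overlap between independently drawn panels reveals group sizes, as in capture–recapture.

Let a record x now include all of a user's features and behavior, with sensitive attributes s(x) ∈ {0,1}^m. Write s̃(x) = (1, s(x)). Two populations are *variants* if D′(dx) ∝ e^{γ·s(x)}D(dx) for some γ. Variants arise by changing the prevalence of one attribute after another, each time keeping the conditional distributions given that attribute. For m = 1 this is the change in Definition 3.2.

Fix a finite catalog 𝒜 of audiences. Each audience A is a set of records and has a public quota q_A ∈ (0,1)^m. Write q̃_A = (1, q_A).

> **The ticket lottery with panel size k**
>
> **Setup.** Each user j holds a uniform ticket U_j ∈ (0,1) and a fair bit. They are drawn once, used by all networks, and hidden from advertisers.
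>
> **Panel for audience A.**
>
> 1. Find the lexicographically least minimizer θ̂ of the function below. Abort if the set of minimizers is empty or unbounded.
> $$F(\theta)=\sum_{j:\ x_j\in A,\ \text{bit }0}\big(\theta\cdot\tilde s(x_j)-\ln U_j\big)_+-k\,\theta\cdot\tilde q_A$$
> 2. Among members of A with bit 1, select the k with the smallest *scores* $U_je^{-\hat\theta\cdot\tilde s(x_j)}$. Abort if there are fewer than k.

Step 1 is a linear program. A network can run the lottery using only its own users.

### 6.2 The Composition Guarantee

Let D*_A be the variant of D(· | A) under which s has mean q_A. It is unique when it exists, and is the same for all variants of D.

**Definition 6.1 (Regularity).** A population D is *(R,ℓ)-regular* if, for every A ∈ 𝒜, the distribution D*_A exists and satisfies two conditions.

- *Bounded skew:* D*_A ≤ R·D as measures.
- *Bounded leverage:* under D*_A, the matrix Σ_A = E[s̃s̃ᵀ] is invertible and s̃ᵀΣ_A⁻¹s̃ ≤ ℓ almost surely.

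If the covariance of s under D*_A has eigenvalues bounded below by a constant, then ℓ = O(m). The skew R is large when an audience is rare or is far from its quota.

**Theorem 3.** *Let k ≥ Cℓm, n ≥ 20Rk and δ = C|𝒜|e^{−ck/ℓ}. Draw n independent users from an (R,ℓ)-regular population D. There is a law 𝓘, the same for all (R,ℓ)-regular variants of D, with these properties.*

*(a) The joint law of all panels, including their records and the pattern of shared members, is within total variation distance δ of 𝓘.*

*(b) The same holds after conditioning on the number of users with any one attribute being any given integer in [20Rk, n − 20Rk].*

*(c) Under 𝓘, the panel for A consists of k independent draws from a random variant of D(· | A). The expected total variation distance between this variant and D\*_A is at most C√(m/k).*

The proof is in Appendix D. Suppose that everything advertisers see is computed from the panels. By post-processing, they can then run any number of adaptive campaigns and pool the results, and the ecosystem remains (0, 2δ)-dataset attribute private for the counts in (b).

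In the setting of Theorem 1, take a single audience containing everyone, with quota 1/2. Then R = ℓ = 2, and we may take k = ⌊n/40⌋. Reporting the panel's majority outcome is (α, 1/3)-useful when α²n ≥ C. Its leakage is at most Ce^{−cn} for every T.

### 6.3 What Remains Exposed

Ads may still be delivered to everyone, but data from outside the panels must not influence the reports or the ads that panel members see. Theorem 3 does not cover other channels, such as an advertiser's own sales totals or accounts that it plants in the audience.

The theorem hides prevalences in the population. To hide a prevalence within a particular audience, its conjunction with that audience must be listed as an attribute, and regularity must still hold. The lottery does not by itself provide individual differential privacy.

Our lower bounds are worst-case over behavior. They show what aggregate metrics cannot guarantee, and do not measure the leakage of any deployed system.

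## 7 Conclusion

Telling an aggregate reporting function which attribute is sensitive protects that attribute for Θ(α²n) campaigns in the worst case, and no choice of noise extends this. The cause is that aggregation hides from the mechanism the correlations that an advertiser can exploit. Persistent per-user randomness, applied before aggregation, allows the protection to last for any number of campaigns.

## Appendix A. Proof of Lemma 5.3

**Overview.** We compare a probe with a reference experiment in which the traits cause no shift. We expand one campaign around the reference, then the statistic φ_g. Finally we use usefulness to bound the gain from below.

**The prior.** Fix an even probability density h that is constant on [−3,3], nonincreasing on [0,∞), supported on [−4,4], and the square of a smooth function. Let ξ and 4ξ′ be independent with density h. Let π be the density of

$$(\mu^0,\mu^1)=\big(\tfrac12+\alpha(\xi-\xi'),\ \tfrac12+\alpha(\xi+\xi')\big).$$

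Define the scores σ_g = −α ∂_g ln π, and put σ = σ₀ + σ₁ = −h′(ξ)/h(ξ). By scaling,

$$\mathbb E\sigma_g^2\le C,\qquad \|\partial_g\pi\|_1\le C/\alpha,\qquad \|\partial_g\partial_{g'}\pi\|_1\le C/\alpha^2 .$$

Let σ̄ = E|σ| = 2h(0), which is at least 1/4.

In a probe, the mean outcome of group g is 1/2 + (3/4)α(ξ ± ξ′) + v^gζ/8. Here |ξ′| ≤ 1, and ζ ≤ 2α because α²n ≥ L ≥ 1. If σ > 0, then ξ > 3, so the campaign is high. Likewise, if σ < 0, it is low.

**Notation.** In group g, let r_g be the number of users with z ≠ 0, let N_g = n_g − r_g, and let W_g be the sum of the traits. Then

$$S_t^g=\mathrm{Bin}(N_g,\mu_t^g)+\tfrac12\,(r_g+v_t^gW_g).$$

The law of **r** = (n₀, n₁, r₀, r₁) does not depend on o. Given **r** and W, the triples (μ_t, v_t, S_t) are independent and identically distributed.

Call **r** *typical* if N₀, N₁ ≥ n/8. Since E N_g ≥ 3n/16 and λ ≥ 1/n, atypical values have probability at most 2e^{−cn} ≤ Cλ^{3/2}. Their contribution is absorbed in every error term below, so we fix a typical **r**.

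Set κ = (1 + |W₀| + |W₁|)/(αn) and Λ = Lκ². Unconditionally, W_g is a sum of n independent bounded variables with |E W_g| ≤ √n. Hence, for either value of o,

$$\mathbb E\Lambda^{3/2}\le C\lambda^{3/2}.\tag{1}$$

For signed measures on ℤ², ‖·‖ is the ℓ₁ norm, and O(·) refers to this norm. Let τ^u denote translation by u ∈ ℤ². Let ∇_g be translation by one step in coordinate g, minus the identity. Define

$$\mathcal Bf=\int f(\mu)\ \mathrm{Bin}(N_0,\mu^0)\otimes \mathrm{Bin}(N_1,\mu^1)\,d\mu .$$

**Facts.** The binomial generating function gives

$$\partial_\mu \mathrm{Bin}(N+1,\mu)=(N+1)\nabla \mathrm{Bin}(N,\mu),\qquad \mathrm{Bin}(N+1,\mu)=(I+\mu\nabla)\mathrm{Bin}(N,\mu).$$

Let f be smooth with compact support in (0,1)². By the first identity and integration by parts,

$$\nabla_g\mathcal Bf=-\mathcal B'(\partial_gf)/(N_g+1),$$

where 𝓑′ is 𝓑 with N_g increased by one. In particular ‖∇_g𝓑f‖ ≤ ‖∂_g f‖₁/(N_g + 1). Applying this formula once or twice gives

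$$\|\nabla_{g'}\mathcal B(\sigma_g\pi)\|\le \frac{C}{\alpha n},\qquad \|\nabla_g\nabla_{g'}\mathcal B\pi\|\le \frac{C}{(\alpha n)^2}.\tag{2}$$

The second identity gives 𝓑′f = 𝓑f + ∇_g𝓑(μ^g f). Taking f = ∂_gπ, we obtain

$$\nabla_g\mathcal B\pi=\frac{\mathcal B(\sigma_g\pi)}{\alpha(N_g+1)}+O\big((\alpha n)^{-2}\big).\tag{3}$$

**Step 1 (One campaign).** Let f_g = r_g/2 − ⌊r_g/2⌋ and Q = τ^{⌊r/2⌋}𝓑π. Given v_t, the law of S_t is τ^uQ, where u_g = f_g + v_t^gW_g/2 is an integer.

In the *reference experiment*, campaigns are independent, μ_t ∼ π, and

$$S_t^g=\mathrm{Bin}(N_g,\mu_t^g)+\lfloor r_g/2\rfloor+\mathrm{Bernoulli}(f_g).$$

Write E° for its expectation. The law of S_t is Q° = KQ, where K = ∏_g(I + f_g∇_g). Put ψ_g(S_t) = E°[σ_g(μ_t) | S_t]. Then E°ψ_g² ≤ C, and

$$\psi_gQ^\circ=K\tau^{\lfloor r/2\rfloor}\mathcal B(\sigma_g\pi).$$

The reference experiment does not depend on W or o.

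Telescoping twice and using (2),

$$\tau^uQ=Q+\sum_gu_g\nabla_gQ+O(\kappa^2),\qquad Q^\circ=Q+\sum_gf_g\nabla_gQ+O(\kappa^2).$$

Subtract these and apply (3). By (2), inserting the operator K costs a further O(κ²). This yields

$$\tau^uQ=Q^\circ+\sum_g v_t^g\,w_g\,\psi_gQ^\circ+O(\kappa^2),\qquad w_g=\frac{W_g}{2\alpha(N_g+1)}=O(\kappa).$$

Averaging over the two signs,

$$\bar Q:=\mathbb E_v[\tau^uQ]=Q^\circ+O(\kappa^2),\qquad \Delta_g:=\mathbb E_v[v_t^g\tau^uQ]=w_g\psi_gQ^\circ+O(\kappa^2).\tag{4}$$

The law of (S₁, …, S_L) is therefore within O(Λ) of its reference law. By (1), E[χ | o] is within Cλ of the reference expectation of χ, averaged over **r**. This proves part 2.

**Step 2 (The statistic).** Fix the coins of the response rule, so that a and χ are functions of S = (S₁, …, S_L). We average over the coins afterwards. Summing over the signs gives exactly

$$\mathbb E[\chi\varphi_g\mid \mathbf r,W]=\sum_S\chi(S)\Big[\prod_t\bar Q(S_t)-\operatorname{Re}\prod_t\Big(\bar Q(S_t)+\frac{i\,a_t(S)}{\sqrt L}\Delta_g(S_t)\Big)\Big].$$

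Suppose first that Λ ≤ 1. Expand the second product according to the number j of factors Δ_g. The term with j = 0 cancels, and the terms with odd j are imaginary. The terms with j ≥ 4 contribute at most

$$\sum_{j\ge4}\frac{(\sqrt L\,\|\Delta_g\|)^j}{j!}\le C\Lambda^2 .$$

There are fewer than L² terms with j = 2, each with coefficient 1/L. In them, replace Δ_g by w_gψ_gQ° and Q̄ by Q°. By (4), the total cost is at most CL(κ³ + Lκ⁴) ≤ CΛ^{3/2}. What remains is

$$\frac{w_g^2}{L}\,\mathbb E^\circ\Big[\chi\sum_{t<t'}a_ta_{t'}\psi_g(S_t)\psi_g(S_{t'})\Big].$$

Define

$$G_g=\frac1L\sum_ta_t\psi_g(S_t),\qquad \Gamma_g(\mathbf r)=\mathbb E^\circ[\chi G_g^2].$$

Note that |Γ_g(**r**)| ≤ C. Completing the square, and using E°ψ_g² ≤ C for the diagonal terms,

$$\mathbb E[\chi\varphi_g\mid \mathbf r,W]=\tfrac12Lw_g^2\,\Gamma_g(\mathbf r)+O(\Lambda^{3/2}+\Lambda/L).\tag{5}$$

If Λ > 1, then (5) is immediate, since its left side is bounded and Lw_g² ≤ CΛ.

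**Step 3 (The pilot).** We have E[W_g² | **r**, o] = r_g + ζ²r_g(r_g − 1). Hence

$$\mathbb E\big[\tfrac12Lw_g^2\mid\mathbf r,o\big]=\frac\lambda8\cdot\frac{nr_g+4o\,r_g(r_g-1)}{(N_g+1)^2}.$$

On typical **r**, the last fraction is a Lipschitz function of (r_g/n, N_g/n), up to O(1/n). This pair has expected distance O(n^{−1/2}) from (p_g/4, 3p_g/4), and n^{−1/2} ≤ ρ.

Let Γ_g be the expectation of Γ_g(**r**), counting atypical **r** as zero. Then (1) and (5) give

$$\mathbb E[\chi\varphi_g\mid o]=\frac{\lambda\,(1+o\,p_g)}{18\,p_g}\,\Gamma_g+O(\lambda\rho).\tag{6}$$

Since Γ_g does not depend on o, part 1 follows.

**Step 4 (The gain).** Assume the hypotheses of part 3, and condition on o = 0. Given **r** and W, the law of S_t weighted by σ(μ_t) is

$$\mathbb E_v\big[\tau^{u+\lfloor r/2\rfloor}\mathcal B(\sigma\pi)\big]=(\psi_0+\psi_1)Q^\circ+O(\kappa),$$

by (2). Replacing the laws of the other campaigns by Q° costs O(Λ). Averaging over t, W and **r**,

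$$\mathbb E^\circ[\chi(G_0+G_1)]=\frac1L\sum_t\mathbb E[\chi\,a_t\,\sigma(\mu_t)]+O(\sqrt\lambda).$$

By the choice of π, we have a_tσ(μ_t) = |σ(μ_t)| unless the verdict is wrong. Each term of the sum is therefore at least E[χ|σ(μ_t)|] − 2βσ̄. The average of the |σ(μ_t)| has mean σ̄ and variance O(1/L). Hence

$$\mathbb E^\circ[\chi(G_0+G_1)]\ge\bar\sigma\,(\mathbb E\chi-2\beta)-C\rho .$$

Finally,

$$G_0^2+G_1^2\ \ge\ \tfrac12(G_0+G_1)^2\ \ge\ \tfrac{\bar\sigma}{3}(G_0+G_1)-\tfrac{\bar\sigma^2}{18}.$$

Multiply by χ ≥ 0 and take reference expectations. Step 1 gives E°χ = Eχ + O(λ), so

$$\Gamma_0+\Gamma_1\ge\frac{\bar\sigma^2}{18}\,(5\,\mathbb E\chi-12\beta)-C\rho .$$

With (6), this proves part 3 for c₀ = σ̄²/324. ∎

## Appendix B. Proof of Theorem 1

### B.1 The Lower Bound

Let f_r be (α, 1/3)-useful with leakage δ. Run a probe of length L ≤ T, and set all outcomes in the remaining campaigns to zero. With χ = 1, this makes f_r a response rule.

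Write m_{g,o}(p) = E[φ_g | o] at prevalence p, and take p = 1/4 and p′ = 3/4. Once the probe's parameters are fixed, the behavior is fixed and φ_g is a function of the verdicts bounded by 3. Therefore

$$|m_{g,o}(p)-m_{g,o}(p')|\le6\delta .$$

By part 3 of Lemma 5.3, some g has m_{g,0}(p) ≥ c₀λ − Cλρ. Apply part 1 for this g at both prevalences and subtract:

$$\tfrac12\,|m_{g,0}(p)|=|p_g-p_g'|\,|m_{g,0}(p)|\le18\delta+C\lambda\rho .$$

So there are an absolute constant λ₀ ∈ (0,1) and an integer L₀ such that δ ≥ cλ whenever λ ≤ λ₀ and L ≥ L₀.

Usefulness is preserved when α increases. If α²n < L₀/λ₀, raise α until equality holds, which keeps α ≤ 1/20 for n ≥ C. Taking L = L₀ then gives δ ≥ cλ₀.

Otherwise take L = min{T, ⌊λ₀α²n⌋}, which is at least L₀. This gives δ ≥ c·min{T/(α²n), λ₀/2}. ∎

### B.2 The Upper Bound

Let k = ⌈α⁻²⌉ and b = ⌊n/(8k)⌋. Since α²n ≥ C, we have b ≥ max{1, cα²n}.

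If either group has fewer than n/8 users, output random verdicts. This has probability at most 2e^{−n/32}. Otherwise do the following independently for each campaign.

1. Sample k users without replacement from each group.
2. Take the verdict +1 if more than k of the 2k outcomes equal 1, and −1 otherwise.
3. Flip the verdict with probability 1/4.

Step 1 needs only two hypergeometric draws, so this is an aggregate reporting function. By Hoeffding's inequality, a verdict is wrong with probability at most 1/4 + e⁻⁴ + 2e^{−n/32} ≤ 1/3.

Fix n₀, n₁ ≥ n/8. Given the data, the verdicts are independent with means H_t ∈ [−1/2, 1/2]. The expectation h_t = E H_t depends only on the behavior. Let Π be the product law on {−1,+1}^T with means h_t, and put

$$e_t=\frac{H_t-h_t}{\sqrt{1-h_t^2}}.$$

Following Hoeffding [17], write H_t as an average, over orderings of the two groups, of averages over b disjoint samples. For each ordering, the b samples are independent. Jensen's and Hoeffding's inequalities then give (E|e_t|^j)^{1/j} ≤ C√(j/b) for all j ≥ 1.

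The density of the verdicts with respect to Π is

$$\mathbb E\prod_t\Big(1+e_t\,\frac{a_t-h_t}{\sqrt{1-h_t^2}}\Big).$$

By orthonormality, the identity E e_t = 0, and Hölder's inequality, the chi-squared divergence from Π is

$$\sum_{|J|\ge2}\Big(\mathbb E\prod_{t\in J}e_t\Big)^2\le\sum_{j\ge2}\Big(\frac{eT}{j}\Big)^j\Big(\frac{Cj}{b}\Big)^j\le C\Big(\frac Tb\Big)^2,$$

provided T ≤ cb. So the verdicts are within total variation distance CT/b of Π. For T > cb this bound is trivial.

The law Π does not depend on the group sizes. The leakage is therefore at most CT/b + 4e^{−n/32} ≤ CT/(α²n). ∎

## Appendix C. Proof of Theorem 2

**The behavior.** Let λ₀ = c₁η⁴ for a small absolute constant c₁. Raise α if necessary so that α²n ≥ 2λ₀⁻². The assumption on n keeps α ≤ 1/20.

Set L = ⌊λ₀α²n⌋ and B = ⌈λ₀⁻³⌉. Then BL ≤ T, λ ∈ [λ₀/2, λ₀], and

$$\rho':=\rho+\frac1{\lambda\sqrt B}\le4\sqrt{\lambda_0}.$$

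Run B probes with independent parameters, independent traits and independent uniform pilot bits o₁, …, o_B. Set all remaining outcomes to zero.

**The estimator.** Let φ_{g,b} be the statistic of probe b, and define

$$M_{g,o}=\frac2B\sum_{b:\,o_b=o}\varphi_{g,b}.$$

Choose the group g with the larger M_{g,0}, and estimate p_g by M_{g,1}/M_{g,0} − 1. This determines p̂. If the denominator is zero, output 1/2.

**Reduction to one probe.** Let 𝓕 be generated by all aggregates and all verdicts. A bar will denote conditional expectation given 𝓕.

Given (n₀, n₁), the probes are independent, and the verdicts depend on them only through their aggregates. The parameters and pilot bits of different probes therefore remain independent given 𝓕. It follows that

$$\mathbb E|M_{g,o}-\bar M_{g,o}|\le6/\sqrt B .\tag{7}$$

Let χ ∈ [−1,1] be 𝓕-measurable. Together with the verdicts of probe b, it forms a response rule for that probe, because the other probes can be simulated from (n₀, n₁). Also

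$$\mathbb E[\chi\bar M_{g,o}]=\frac1B\sum_b\mathbb E[\chi\varphi_{g,b}\mid o_b=o].$$

We may thus apply Lemma 5.3 to each term.

**The numerator.** Let χ be the sign of M̄_{g,1} − (1 + p_g)M̄_{g,0}. Part 1 of the lemma and (7) give, for each g,

$$\mathbb E\,|M_{g,1}-(1+p_g)M_{g,0}|\le C\lambda\rho'.\tag{8}$$

**The denominator.** Let Y = p₀M_{0,0} + p₁M_{1,0}, and let χ be the indicator of the event Ȳ < 2c₀λ. Usefulness holds for every fixed behavior, so part 3 applies. With part 2, it gives

$$2c_0\lambda\,\mathbb E\chi\ \ge\ \mathbb E[\chi\bar Y]\ \ge\ c_0\lambda(5\,\mathbb E\chi-12\beta)-C\lambda\rho .$$

Thus Eχ ≤ 4β + Cρ. By (7) and Markov's inequality, max_g M_{g,0} ≥ Y ≥ c₀λ except with probability 4β + Cρ′.

By (8), both groups satisfy |M_{g,1} − (1 + p_g)M_{g,0}| ≤ ηc₀λ except with probability Cρ′/η. When both events hold, |p̂ − p| ≤ η. The total failure probability is at most 4β + Cρ′/η, which is at most 4β + η for small c₁. ∎

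## Appendix D. Proof of Theorem 3

**Overview.** A *shear* multiplies every ticket by e^{γ·s̃(x)} for a single vector γ. It translates the objective F and adds a constant to it. The lexicographically least minimizer is translated accordingly, so all scores and panels are unchanged.

For a Poisson process of users, passing to a variant is exactly a shear. We define 𝓘 on such a process, and show that a finite audience contains every user who matters.

**Facts.** We use three standard results.

1. [18] The image of a Poisson process under a measurable bijection is Poisson with the image intensity. Under intensity D(dx)dt, the marks in time order are independent draws from D, independent of the times. The first n times, divided by the next time, are distributed as n sorted uniform variables.
2. [19, Theorem 4.12] In a Rademacher sum, applying 1-Lipschitz maps that fix zero to the summands increases the expected supremum of the absolute value by a factor of at most 2.
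3. [20] Take a Poisson process of finite intensity ν, and a countable family of functions with |f| ≤ b and ∫f²dν ≤ V. Let Z = sup_f |Σf − ∫f dν|, where the sum is over the points. Then Pr[Z > C(EZ + √(Vu) + bu)] ≤ e^{−u} for every u > 0.

**Step 1 (The ideal experiment).** Fix one population D° among the variants of D. Take a Poisson process of records, fair bits and times, with intensity D° ⊗ uniform ⊗ Lebesgue.

For each A, multiply the time of every point in A by (dD°/dD*_A)/(2k). This is a shear. Call the result the *A-time* t. For each bit, the points in A now have intensity k·D*_A(dx)dt, and the two bits give independent processes.

Let ‖θ‖² = θᵀΣ_Aθ and r₀ = 1/(3√ℓ). Then |θ·s̃| ≤ 1/3 whenever ‖θ‖ ≤ r₀.

Let F_A be the lottery's objective on the points of A with bit 0 and t ≤ 2, using A-times as tickets. Call A *good* if F_A > F_A(0) everywhere on the sphere ‖θ‖ = r₀. In that case convexity puts all minimizers inside the sphere, and we let θ_A be the lexicographically least one. Otherwise let θ_A = 0.

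The ideal panel consists of the k points of A with bit 1 and smallest score te^{−θ_A·s̃}. Let 𝓘 be the joint law of these panels. It does not depend on which variant D is.

Given θ_A, the scores form a Poisson process of intensity k·e^{θ_A·s̃}D*_A(dx) ⊗ Lebesgue. The panel therefore consists of independent draws from the variant proportional to e^{θ_A·s̃}D*_A.

**Step 2 (Concentration).** Let C√(m/k) ≤ r ≤ r₀. This range is nonempty because k ≥ Cℓm. For ‖θ‖ ≤ r, put

$$f_\theta(x,t)=(\theta\cdot\tilde s(x)-\ln t)_+-(-\ln t)_+ .$$

This function vanishes for t > 2, and |f_θ| ≤ |θ·s̃| ≤ 1/3. Since ∫₀^∞(u − ln t)₊dt = e^u, and s̃ has mean q̃_A under D*_A,

$$\mathbb E[F_A(\theta)-F_A(0)]=k\,\mathbb E_{D_A^*}\big[e^{\theta\cdot\tilde s}-1-\theta\cdot\tilde s\big]\ge k\|\theta\|^2/3 .$$

Let Z be the largest deviation of F_A(θ) − F_A(0) from its mean over ‖θ‖ ≤ r. By continuity, a countable set of θ suffices.

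The difference of two independent copies of a Poisson process is their union with independent random signs. Symmetrization and Fact 2 therefore give EZ ≤ Cr√(km), because E[s̃ᵀΣ_A⁻¹s̃] = m + 1. Apply Fact 3 with V = 2kr², b = 1/3 and u = ckr². It gives Z < kr²/3 except with probability e^{−ckr²}. On this event, F_A > F_A(0) on the sphere of radius r.

Taking r = r₀ shows that A is good except with probability e^{−ck/ℓ}. Integrating over r gives E‖θ_A‖ ≤ C√(m/k). Since |θ_A·s̃| ≤ 1/3, the variant in Step 1 is within total variation distance C‖θ_A‖ of D*_A. This proves (c).

Given θ_A, the number of points with bit 1 and score at most 3 is Poisson with mean at least 3ke^{−1/3} ≥ 2k. Except with probability e^{−ck}, every member of the ideal panel thus has A-time at most 3e^{1/3} < 5.

**Step 3 (Coupling with a finite audience).** Multiply the original times by dD°/dD, and call the results *D-times*. This is a shear, and it gives intensity D ⊗ uniform ⊗ Lebesgue.

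Take the first n points in D-time, divide their times by the next D-time, and label them in random order. By Fact 1, these are n independent users from D with independent uniform tickets. Within each audience, the tickets differ from the A-times by a random shear. We may therefore run the real lottery on A-times.

A point of A with A-time at most 5 has D-time at most 10k·dD*_A/dD ≤ 10Rk. Except with probability e^{−ck}, at most 20Rk ≤ n points have D-time at most 10Rk. On this event the n users include, for every A, all points of A with A-time at most 5.

If A is also good, the real objective agrees with F_A on the ball ‖θ‖ ≤ r₀. By convexity, the two have the same minimizers. If the ideal panel has A-times at most 5, all its members are among the n users and have the smallest scores there. The real and ideal panels then consist of the same points. A union bound over 𝒜 proves (a).

**Step 4 (Conditioning on a count).** Fix an attribute i and an integer a ∈ [20Rk, n − 20Rk]. In D-time, take the first a points with s_i = 1 and the first n − a points with s_i = 0. In each of these two groups, divide the times by the next time in that group.

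By Fact 1, this produces an audience conditioned on having count a, with independent uniform tickets. The logarithm of the divisor is an affine function of s_i, so the normalization is again a shear.

Both a and n − a are at least 20Rk. On the event of Step 3, this audience therefore also contains every point with D-time at most 10Rk. The rest of that step applies unchanged, which proves (b). ∎
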